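\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\dist}{dist}

\title{Spurious Valleys and Intrinsic Dimension:\\ Short Proofs for One-hidden-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

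\begin{document}
\maketitle

\begin{abstract}
A spurious valley of a loss function is a region from which no global minimum can be reached without going uphill. Venturi, Bandeira and Bruna showed that, for one-hidden-layer networks, such regions are governed by intrinsic dimension. They are absent when the width is at least the upper intrinsic dimension. For non-negative activations, they occur for some data when the width is small compared with the lower intrinsic dimension.

We give short proofs of both directions. The first reduces to one extremal choice. The second follows from the connectedness of a line segment of target functions, and needs no mixture distribution, Hermite expansion or tensor decomposition. The argument also gives a little more: the bad labels are generated by a network with one additional neuron, and for activations of polynomial growth the input can be standard Gaussian.
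\end{abstract}

\section{Introduction}

Neural networks are trained by local search on non-convex objectives, so it is natural to ask when the objective itself rules out descent to an optimum. For a model $\bPhi(\cdot;\btheta)$, data $(\bX,\bY)$ and a convex loss $\ell$, the objective is the risk
\begin{equation}\label{eq:risk}
L(\btheta)=\E\,\ell(\bPhi(\bX;\btheta),\bY).
\end{equation}
The obstructions considered here are \emph{spurious valleys}: components of a sub-level set of $L$ that miss every global minimum.

The main result of \citet{vbb} relates spurious valleys of one-hidden-layer networks to the linear space spanned by the neurons. It has a positive half (their Theorem~8) and a negative half (their Theorem~13). This paper reproves both, without using any lemma from that work.

\paragraph{Summary of contributions}
\begin{itemize}
\item We prove the positive half in a few lines, by maximizing the span of the neurons while the network function stays fixed.
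\item We prove the negative half by a different route. Rather than designing a data distribution and estimating three optimal losses, we slide the target along a segment and show that at some point the three losses are distinct.
\item We remove the integrability assumption on the activation from the negative half. We also obtain spurious valleys at every width for all continuous, non-negative, non-polynomial activations in input dimension at least two.
\end{itemize}

\paragraph{Related works}
That a sufficiently wide hidden layer reduces empirical risk minimization to a convex problem was observed by \citet{livni}; \citet{freeman} studied the connectivity of sub-level sets. Later positive results for finite samples include those of \citet{nguyen19,nguyen21} and \citet{lidingsun} on deep networks, and the textbook treatment in \citet[Section~12.2]{petersen}.

On the negative side, \citet{kileel} and \citet{arjevani} use the non-convexity of a class of polynomial networks to produce a bad convex objective. There the objective may be chosen freely, whereas here it must be a square loss. Spurious local minima at arbitrary widths are constructed by \citet{christof} and, for ReLU networks with Gaussian input, by \citet{zimmermann}. A non-strict local minimum, however, need not lie in a spurious valley. The ideas we borrow are credited after each theorem.

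\paragraph{Structure of the paper}
Section~\ref{sec:prelim} collects the definitions. Sections~\ref{sec:pos} and~\ref{sec:neg} state the two halves and compare our arguments with the earlier ones. Section~\ref{sec:future} lists some remaining questions. Complete proofs are in Appendices~\ref{app:pos} and~\ref{app:neg}.

\subsection{Notation}
Vectors and matrices are bold, $\bw_i$ is the $i$-th row of $\bW$, and $\be_1,\be_2,\dots$ are the standard basis vectors. We write $L^2_\bX$ for the $L^2$ space of the law of $\bX$. Norms, inner products, distances and closures of functions refer to this space. The derivative in the direction $\bxi$ is $\partial_{\bxi}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}
Fix integers $n,m,p\ge1$ and a continuous activation $\sigma:\R\to\R$. The network is
\[
\bPhi(\bx;\btheta)=\bU\sigma(\bW\bx),\qquad
\btheta=(\bU,\bW)\in\Theta=\R^{m\times p}\times\R^{p\times n},
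\]
with $\sigma$ applied entrywise. In \eqref{eq:risk}, the pair $(\bX,\bY)$ is a random element of $\R^n\times\R^m$, and $\ell\ge0$ is convex in the prediction.

\begin{definition}
A path component of a set $\{\btheta: L(\btheta)\le c\}$, $c\in\R$, is a \emph{spurious valley} if no global minimum of $L$ belongs to it.
\end{definition}

\paragraph{Minima and infima}
The risk need not attain its infimum, either globally or within a valley \citep[see][]{arjevani}. \citet{vbb} take attainment for granted and write $\min$ throughout. We write $\inf$, and state both theorems so that they hold, and have content, whether or not the infima are attained.

\subsection{The two intrinsic dimensions}
A \emph{filter} is a function $\psi_\bw(\bx)=\sigma(\langle\bw,\bx\rangle)$ on $\R^n$. Let
\[
V_k=\Big\{\sum_{i=1}^k u_i\psi_{\bw_i}: u_i\in\R,\ \bw_i\in\R^n\Big\},\qquad
V=\bigcup_{k}V_k .
\]
Let $V_k^+\subseteq V_k$ be the set obtained by requiring all $u_i\ge0$, with $V_0=V_0^+=\{0\}$. Each of these sets is invariant under positive scaling.

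\begin{definition}[\citealp{vbb}]
The \emph{upper intrinsic dimension} $\dim^*(\sigma,\bX)$ is the dimension of $V$ when functions that agree almost surely at $\bX$ are identified. The \emph{lower intrinsic dimension} $\dim_*(\sigma,n)$ is the least $k$ for which $V_k=V$ as sets of functions on $\R^n$, or $\infty$ if there is no such $k$.
\end{definition}

\section{Upper intrinsic dimension and absence of spurious valleys}\label{sec:pos}

The following statement contains Theorem~8 of \citet{vbb}.

\begin{theorem}\label{thm:pos}
Let $p\ge\dim^*(\sigma,\bX)$. On every path component of every sub-level set, the infimum of $L$ equals $\inf_\Theta L$. If $L$ has a global minimum, then every parameter is joined to one by a path along which $L$ does not increase, so there are no spurious valleys.
\end{theorem}

\paragraph{Sketch of the proof}
Among the parameters reachable without changing the network function, take one whose filters span a space of largest dimension. That space must be $V$: otherwise some neuron is redundant, and could be switched off and moved so as to enlarge it. What remains is a convex problem in the output layer.

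\begin{corollary}[Finite samples and polynomial activations]\label{cor:pos}
The conclusions of Theorem~\ref{thm:pos} hold if $\bX$ takes at most $p$ values. They hold for all data if $\sigma(z)=\sum_{i=0}^d\alpha_iz^i$ and $p\ge\sum_{i:\,\alpha_i\ne0}\binom{n+i-1}{i}$.
\end{corollary}

Indeed, $\dim^*(\sigma,\bX)$ is at most the number of values of $\bX$ in the first case, and at most the number of available monomials in the second.

\paragraph{Comparison with existing proofs}
Switching off redundant neurons and relocating them is the idea of \citet{vbb}, and is also used by \citet{nguyen19,nguyen21}. The gain here is one of economy. The original proof first builds a reproducing kernel structure on $V$ and proves that its feature map is continuous. It then extracts independent filters, computes new output weights and completes a basis. With the extremal choice none of these constructions is needed, and only one neuron has to be examined.

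\section{Lower intrinsic dimension and presence of spurious valleys}\label{sec:neg}

Throughout this section $\sigma\ge0$, and $L(\btheta)=\E\|\bPhi(\bX;\btheta)-\bY\|^2$ is the square loss. Case (i) of the next statement contains Theorem~13 of \citet{vbb}, and case (ii) gives the general assertion of their Corollary~15.

\begin{theorem}\label{thm:neg}
Let $\sigma\ge0$ be continuous, and assume that
\[
\text{\rm(i)}\ \ p\le\tfrac12\dim_*(\sigma,n-1),\qquad\text{or}\qquad
\text{\rm(ii)}\ \ n\ge2\text{ and $\sigma$ is not a polynomial}.
\]
Then there is an input $\bX$ with the following property. For every $M>0$ there are labels $\bY=y(\bX)\be_1$, with $y\in V_{p+1}$, and a non-empty open set $\Omega\subset\Theta$ such that
\begin{equation}\label{eq:bad}
M/2+\inf_\Omega L\ \ge\ \sup_\Omega L\ \ge\ \inf_\Omega L\ \ge\ M+\inf_\Theta L .
\end{equation}
Moreover, every path $(\btheta_t)_{t\in[0,1]}$ with $\btheta_0\in\Omega$ and $L(\btheta_1)<\inf_\Omega L$, and so every path from $\Omega$ to a global minimum, satisfies
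\begin{equation}\label{eq:tall}
\max_{t\in[0,1]}L(\btheta_t)\ \ge\ \inf_\Omega L+M .
\end{equation}
In particular, each point of $\Omega$ lies in a spurious valley. If $\sigma$ has at most polynomial growth, $\bX$ can be taken standard Gaussian.
\end{theorem}

When an input $\bX$ has the property in the theorem, we say that it \emph{admits arbitrarily bad valleys}. The proof turns on whether one more positive neuron adds approximation power. Call the width $p$ \emph{saturated} for $\bX$ if
\[
V_{p+1}^+\subseteq\overline{V_p^+}\quad\text{in }L^2_\bX .
\]

\begin{lemma}\label{lem:valley}
Suppose that $\bw\mapsto\psi_\bw$ is a continuous map into $L^2_\bX$. If $p$ is not saturated, then $\bX$ admits arbitrarily bad valleys.
\end{lemma}

\begin{lemma}\label{lem:sat}
Let $n\ge2$, and let $\bX$ have a continuous positive density for which all filters are square integrable. If $p$ is saturated, then $\sigma$ is a polynomial and $\dim_*(\sigma,n-1)\le2p-1$.
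\end{lemma}

\paragraph{Sketch of the proof}
For a target $y$, let $a\le b\le c$ be its squared distances to $V_p$, $V_p^+$ and $V_{p-1}^+$. If $a<b<c$, then networks with positive output weights are suboptimal, and changing a sign costs at least $c$. This produces a valley. Now move $y$ along a segment from a positive network, where $b<c$, to a single negative neuron, where $a<b$. Non-saturation lets us keep $c>0$ on the way. Since a spare neuron always improves an imperfect fit, we have $a<c$ throughout. The open conditions $a<b$ and $b<c$ therefore cover the segment, so somewhere both hold. Lemma~\ref{lem:sat} comes from differentiating in directions along which filters are constant, and then writing a polynomial network as a difference of two positive ones.

\begin{corollary}[Quadratic activation]\label{cor:quad}
If $\sigma(z)=z^2$ and $p\le n-1$, the standard Gaussian input admits arbitrarily bad valleys.
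\end{corollary}

This is immediate from Lemma~\ref{lem:valley}, since $V_p^+$ is the closed set of positive semidefinite quadratic forms of rank at most $p$. Together with case (i) for $\sigma(z)=z^{2k}$, it recovers Corollary~14 of \citet{vbb}.

\paragraph{Discussion and comparison with existing proofs}
The barrier formed by the signs of the output weights, and the role of the sets $V_k^+$, are due to \citet{vbb}. They separate the three losses by mixing a distribution on a hyperplane with one on a line, bounding cross terms that involve $\sigma(0)$, and tuning two amplitudes. The approximation gap needed on the hyperplane is sketched by means of symmetric tensor rank, border rank and Hermite expansions. In our proof, connectedness replaces the mixture and its estimates, and the approximation gap is established directly on $\R^n$. Working on all of $\R^n$ also matters for case (ii). The ReLU has $\dim_*(\sigma,1)=2$, so in the plane case (i) covers only $p=1$.

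Several ingredients are classical. The gain from a spare neuron is the basic step of greedy approximation \citep{jones,devore}. Directional derivatives are used to detect sums of ridge functions by \citet{diaconis} and \citet{buhmann}. Bounding a rank by taking differences in an open set is the argument of \citet{blekherman}. Saving one term by restricting to a hyperplane is the substitution method of algebraic complexity \citep{burgisser}. Beyond basic analysis, the only result we quote is the Tarski--Seidenberg theorem, which is needed only for polynomial activations.

\section{Future directions}\label{sec:future}

Our argument places a bad target on a segment, but does not say where on the segment it lies or how high the barrier is relative to $\|y\|^2$. Estimates in terms of $p$ would indicate how much these valleys matter for training. The method says nothing about odd activations, for which $V_p^+=V_p$. It also does not address the conjecture of \citet{vbb} that a width proportional to the lower intrinsic dimension already excludes spurious valleys.

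\begin{thebibliography}{99}
\small

\bibitem[Arjevani et~al.(2025)]{arjevani}
Y.~Arjevani, J.~Bruna, J.~Kileel, E.~Polak and M.~Trager.
Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.

\bibitem[Blekherman and Teitler(2015)]{blekherman}
G.~Blekherman and Z.~Teitler.
On maximum, typical and generic ranks. \emph{Mathematische Annalen}, 362:1021--1031, 2015.

\bibitem[Bochnak et~al.(1998)]{bcr}
J.~Bochnak, M.~Coste and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Buhmann and Pinkus(1999)]{buhmann}
M.~D.~Buhmann and A.~Pinkus.
Identifying linear combinations of ridge functions. \emph{Advances in Applied Mathematics}, 22:103--118, 1999.

\bibitem[B\"urgisser et~al.(1997)]{burgisser}
P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[Christof and Kowalczyk(2024)]{christof}
C.~Christof and J.~Kowalczyk.
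On the omnipresence of spurious local minima in certain neural network training problems. \emph{Constructive Approximation}, 60(2):197--224, 2024.

\bibitem[DeVore and Temlyakov(1996)]{devore}
R.~A.~DeVore and V.~N.~Temlyakov.
Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics}, 5:173--187, 1996.

\bibitem[Diaconis and Shahshahani(1984)]{diaconis}
P.~Diaconis and M.~Shahshahani.
On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5:175--191, 1984.

\bibitem[Freeman and Bruna(2017)]{freeman}
C.~D.~Freeman and J.~Bruna.
Topology and geometry of half-rectified network optimization. In \emph{ICLR}, 2017.

\bibitem[Jones(1992)]{jones}
L.~K.~Jones.
A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics}, 20:608--613, 1992.

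\bibitem[Kileel et~al.(2019)]{kileel}
J.~Kileel, M.~Trager and J.~Bruna.
On the expressive power of deep polynomial neural networks. In \emph{NeurIPS}, 2019.

\bibitem[Li et~al.(2018)]{lidingsun}
D.~Li, T.~Ding and R.~Sun.
On the benefit of width for neural networks: disappearance of bad basins. arXiv:1812.11039, 2018.

\bibitem[Livni et~al.(2014)]{livni}
R.~Livni, S.~Shalev-Shwartz and O.~Shamir.
On the computational efficiency of training neural networks. In \emph{NIPS}, 2014.

\bibitem[Nguyen(2019)]{nguyen19}
Q.~Nguyen.
On connected sublevel sets in deep learning. In \emph{ICML}, 2019.

\bibitem[Nguyen(2021)]{nguyen21}
Q.~Nguyen.
A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

\bibitem[Petersen and Zech(2024)]{petersen}
P.~Petersen and J.~Zech.
\emph{Mathematical Theory of Deep Learning}. arXiv:2407.18384, 2024.

\bibitem[Venturi et~al.(2019)]{vbb}
L.~Venturi, A.~S.~Bandeira and J.~Bruna.
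Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{Journal of Machine Learning Research}, 20(133):1--34, 2019. arXiv:1802.06384.

\bibitem[Zimmermann et~al.(2026)]{zimmermann}
J.~P.~Zimmermann, M.~Grillo, A.~Balakin and G.~Loho.
Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:pos}}\label{app:pos}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Identify functions that agree almost surely. Given $\btheta_0$, let $F$ be its path component in the set of parameters that compute $\bPhi(\cdot;\btheta_0)$. Choose $(\bU,\bW)\in F$ for which $S=\operatorname{span}(\psi_{\bw_1},\dots,\psi_{\bw_p})$ has the largest dimension.

Suppose that some filter $\psi_\bv$ lies outside $S$. Then $\dim S<\dim V\le p$, so some $\psi_{\bw_i}$ is a linear combination of the others. Hence the same function is computed by a parameter $(\bU',\bW)$ in which the $i$-th column of $\bU'$ is zero. This parameter is in $F$, because $\bPhi$ is linear in $\bU$. Moving $\bw_i$ to $\bv$ now stays in $F$ and enlarges $S$, a contradiction.

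Thus $S=V$, and for any $\btheta^*\in\Theta$ some $(\bU^*,\bW)$ computes the same function as $\btheta^*$. Go from $\btheta_0$ to $(\bU,\bW)$ within $F$, and then straight to $(\bU^*,\bW)$. The risk is constant on the first part and convex on the second, and it ends at $L(\btheta^*)$. It therefore never exceeds $L(\btheta_0)$ if $L(\btheta^*)\le L(\btheta_0)$, and it is non-increasing if $\btheta^*$ is a global minimum. This gives both assertions.
\end{proof}

\section{Proofs of Section~\ref{sec:neg}}\label{app:neg}

\subsection{Proof of Lemma~\ref{lem:valley}}

For $y\in L^2_\bX$, put
\[
a(y)=\dist(y,V_p)^2\ \le\ b(y)=\dist(y,V_p^+)^2\ \le\ c(y)=\dist(y,V_{p-1}^+)^2 .
\]
These functions are continuous and positively homogeneous of degree two.

\paragraph{Step 1.} \emph{If $y\in V$ and $c(y)>0$, then $a(y)<c(y)$.}

Write $y=\varphi_1+\dots+\varphi_k$ with $\varphi_j\in V_1$. Given $f\in V_{p-1}^+$, let $\hat f$ be the non-negative multiple of $f$ nearest to $y$, and let $r=y-\hat f$. Then $\|r\|\le\|y-f\|$ and $r\perp\hat f$, so $\sum_j\langle r,\varphi_j\rangle=\|r\|^2$. Each $\hat f+s\varphi_j$ lies in $V_p$, whence
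\[
k\,a(y)\le\sum_{j=1}^k\|r-s\varphi_j\|^2=(k-2s)\|r\|^2+s^2\sum_{j=1}^k\|\varphi_j\|^2 .
\]
For $0<s<k/2$, taking the infimum over $f$ gives $k\,a(y)\le(k-2s)\,c(y)+s^2\sum_j\|\varphi_j\|^2$. The right side is less than $k\,c(y)$ when $s$ is small.

\paragraph{Step 2.} \emph{Some $y\in V_{p+1}$ satisfies $a(y)<b(y)<c(y)$.}

As $p$ is not saturated, there are $g\in V_p^+$ and $h\in V_1^+$ with $g+h\notin\overline{V_p^+}$. In particular $\|h\|>0$. Consider
\[
y_t=(1-t)g-th,\qquad t\in[0,1].
\]
For $t<1$ we have $c(y_t)>0$, since $y_t\in\overline{V_{p-1}^+}$ would put $(1-t)(g+h)=y_t+h$ in $\overline{V_p^+}$. For $t=1$ we have $c(y_1)\ge b(y_1)\ge\|h\|^2>0$, since $h$ and all elements of $V_p^+$ are non-negative functions. By Step~1, $a(y_t)<c(y_t)$ for every $t$. So the relatively open sets
\[
\{t: b(y_t)<c(y_t)\}\qquad\text{and}\qquad\{t: a(y_t)<b(y_t)\}
\]
cover $[0,1]$. The first contains $0$, because $b(g)=0$. The second contains $1$, because $a(-h)=0$. Since $[0,1]$ is connected, they intersect.

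\paragraph{Step 3.} \emph{The valley.}

Scale this $y$ so that the numbers $a=a(y)$, $b=b(y)$ and $c=c(y)$ satisfy $b\ge a+M$ and $c\ge b+M$. With $\bY=y(\bX)\be_1$, the risk is the continuous function
\[
L(\bU,\bW)=\Big\|y-\sum_{i=1}^pU_{1i}\psi_{\bw_i}\Big\|^2+\sum_{j=2}^m\Big\|\sum_{i=1}^pU_{ji}\psi_{\bw_i}\Big\|^2 .
\]
Let $\Theta_+$ be the open set where $U_{1i}>0$ for all $i$. Then $\inf_\Theta L=a$ and $\inf_{\Theta_+}L=b$. On the boundary of $\Theta_+$, all $U_{1i}$ are non-negative and at least one vanishes, so $L\ge c$ there.

The set $\Omega=\{\btheta\in\Theta_+: L(\btheta)<b+M/2\}$ is open and non-empty, with $\inf_\Omega L=b$. This gives \eqref{eq:bad}. A path from $\Omega$ to a point of risk below $b$ must meet the boundary of $\Theta_+$, which gives \eqref{eq:tall}. Finally, a path component of $\{L\le b+M/2\}$ that meets $\Omega$ cannot meet that boundary. Hence $L\ge b>a$ on it, and it is a spurious valley. \qed

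\subsection{Proof of Lemma~\ref{lem:sat}}

\paragraph{Step 1.} \emph{The activation is a polynomial of degree less than $2p$.}

Derivatives are taken in the sense of distributions. Every $f\in V_p$ satisfies an equation
\begin{equation}\label{eq:kill}
\partial_{\bxi_1}\cdots\partial_{\bxi_p}f=0
\qquad\text{for some unit vectors }\bxi_1,\dots,\bxi_p\in\operatorname{span}(\be_1,\be_2),
\end{equation}
as one sees by taking $\bxi_i\perp\bw_i$. Property \eqref{eq:kill} passes to limits in $L^2_\bX$. Indeed, the density is bounded below on compact sets, so the functions converge locally in $L^2$, and the unit vectors converge along a subsequence.

By saturation, \eqref{eq:kill} therefore holds for $f=\sum_{j=0}^p\psi_{\bv_j}$, where $\bv_j=\be_1+j\be_2$. Each $\bxi_i$ is orthogonal to at most one of these $p+1$ vectors, so some $\bv_j$ is orthogonal to no $\bxi_i$. Apply to \eqref{eq:kill} the $p$ further derivatives $\partial_{\be_2-l\be_1}$ with $l\in\{0,\dots,p\}\setminus\{j\}$. They annihilate every $\psi_{\bv_l}$ with $l\ne j$ and leave
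\[
\prod_{i=1}^p\langle\bxi_i,\bv_j\rangle\cdot\prod_{l\ne j}(j-l)\cdot\sigma^{(2p)}(x_1+jx_2)=0 .
\]
Both products are non-zero, so $\sigma^{(2p)}=0$.

\paragraph{Step 2.} \emph{We have $\dim_*(\sigma,n-1)\le2p-1$.}

If $p=1$, then $\sigma$ is affine and non-negative, hence constant, and the claim is clear. Let $p\ge2$. By Step~1, $V$ is a finite-dimensional space of polynomials, on which $\|\cdot\|$ is a norm. Saturation makes $\overline{V_p^+}$ stable under adding elements of $V_1^+$. So $\overline{V_p^+}$ contains all positive combinations of a basis of filters, and has non-empty interior in $V$.

The set $V_p^+$ is the image of $[0,\infty)^p\times\R^{p\times n}$ under a polynomial map. By the Tarski--Seidenberg theorem \citep[Section~2.2]{bcr}, such an image is a finite union of sets, each defined by finitely many polynomial equations and strict inequalities. A set whose definition involves a non-trivial equation is nowhere dense, and the other sets are open. Since $V_p^+$ is not nowhere dense, it contains a non-empty open subset $O$ of $V$.

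Pick $g=\sum_{i=1}^pu_i\psi_{\bw_i}\in O$. After a small perturbation of $\bw_1$, we may assume that $\bw_1$ and $\bw_2$ have different last coordinates. Let $f$ be any linear combination of filters on $\R^{n-1}$, regarded as an element of $V$ that does not depend on $x_n$. For small $\varepsilon>0$ we have $g+\varepsilon f\in O$, so
\[
f=\varepsilon^{-1}\big((g+\varepsilon f)-g\big)
\]
is a combination of $2p$ filters, two of which are $\psi_{\bw_1}$ and $\psi_{\bw_2}$. Solve $\langle\bw_1-\bw_2,\bx\rangle=0$ for $x_n$ and substitute into this polynomial identity. The function $f$ is unchanged, every filter becomes a filter on $\R^{n-1}$, and $\psi_{\bw_1}$ and $\psi_{\bw_2}$ become equal. Thus $2p-1$ filters suffice to represent $f$. \qed

\subsection{Proof of Theorem~\ref{thm:neg}}

Functions on $\R^0$ are constants, so $\dim_*(\sigma,0)\le1$, and $n\ge2$ holds in case (i) as well. Put $B(r)=\max_{|z|\le r}\sigma(z)^2$, and let $\bX$ have the continuous positive density proportional to
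\[
\frac{e^{-\|\bx\|^2}}{1+B(\|\bx\|^2)} .
\]
For $\|\bw\|\le R$ we have $\psi_\bw(\bx)^2\le B(R^2)+B(\|\bx\|^2)$, and the right side is integrable for this law. If $\sigma$ has at most polynomial growth, it is also integrable for the standard Gaussian law, which may then be used instead. By dominated convergence, $\bw\mapsto\psi_\bw$ is a continuous map into $L^2_\bX$.

Under either (i) or (ii), Lemma~\ref{lem:sat} shows that $p$ is not saturated. Lemma~\ref{lem:valley} then gives the conclusion. \qed

\end{document}
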